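# Iterating the Tail Markov Chain

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Dirichlet form, Entropy, Hazard rate, Kac's Theorem, Minorization condition, Mixture representation, Perfect sampling, Regeneration, Uniform ergodicity

## Abstract

Hobert and Robert (2000) reduce exact sampling from the invariant measure $\pi$ of a Markov chain with a minorization condition to exact sampling from a second chain, the *tail Markov chain* of the regeneration time $\tau$. The tail chain has an atom of its own, so the reduction can be applied to it, and then again, indefinitely. We determine where this leads when $\tau$ has support $\mathbb N$.

The iteration conserves $\mathrm E(\tau)$ and $\Pr(\tau=1)$, increases entropy, and always converges to the modified geometric law with these two values. This yields a representation of $\pi$ that involves no mixing weights. If one iterate is geometrically ergodic, then all later ones are uniformly ergodic and the convergence is doubly exponential. Two reductions suffice to reach uniform ergodicity from any reversible, geometrically ergodic chain. Exactly $k+2$ are needed when $t\Pr(\tau=t)$ is of the order of the terms of a convergent Bertrand series with $k$ logarithms. For heavier tails, uniform ergodicity may never be reached and the convergence can be arbitrarily slow. These results are structural, and we do not obtain a sampler with finite expected running time.

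## 1 Introduction

Consider an aperiodic, positive Harris recurrent Markov chain $\Phi$ with invariant probability measure $\pi$. Suppose that a minorization condition has been used to split $\Phi$ into tours of length $\tau$. Hobert and Robert (2000) showed that

$$\pi(\cdot)=\sum_{t=1}^\infty \Pr(T^*=t)\,N_t(\cdot),\qquad \Pr(T^*=t)=\frac{\Pr(\tau\ge t)}{\mathrm E(\tau)},\tag{1}$$

where $N_t$ is the law of the $t$th state of a tour that lasts at least $t$ steps. One can draw from $N_t$ by rejection, so the only obstacle to sampling from $\pi$ is $T^*$. In the easy case, where the whole state space is small, $T^*$ is geometric and (1) gives the multigamma coupler of Murdoch and Green (1998). For the general case, Hobert and Robert introduced a chain $\Psi$ on $\mathbb N=\{1,2,\dots\}$ that can be run with iid copies of $\tau$ and whose stationary law is that of $T^*$. Perfect sampling for $\Phi$ is thereby reduced to perfect sampling for $\Psi$.

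Now $\Psi$ regenerates whenever it visits the state 1. It is therefore a chain to which (1) applies, and it has a tail chain of its own. Repeating the construction gives a sequence

$$\Phi,\ \ \Psi_1=\Psi,\ \ \Psi_2,\ \ \Psi_3,\ \dots$$

in which a perfect sampler for any member yields one for $\Phi$. *Does this sequence lead from the hard case to the easy one?*

We assume, as in the original definition of $\Psi$, that $\tau$ has support $\mathbb N$. In the limit the answer is always yes. The chains $\Psi_n$ converge to a chain with just two distinct transition probability vectors, which depends on $\Phi$ only through $\mathrm E(\tau)$ and $\Pr(\tau=1)$ (Theorem 1).

Whether the easy case is reached after finitely many steps depends on $\tau$. Define the *depth* to be the least $n\ge1$ for which $\Psi_n$ is uniformly ergodic. When the depth is finite, the distance to the limit is asymptotic to $b\,c^{2^n}$ for some $c<1$, unless it is zero from the start (Theorem 2). Every reversible, geometrically ergodic $\Phi$ has depth at most 2, whichever minorization condition is used (Theorem 3). For heavy tails the depth counts logarithms (Theorem 4). With $\beta>1$ we have

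| order of $\Pr(\tau=t)$ | depth |
|---|---|
| $1/t^{1+\beta}$ | 2 |
| $1/\{t^2(\log t)^\beta\}$ | 3 |
| $1/\{t^2\log t\,(\log\log t)^\beta\}$ | 4 |

and so on. Infinite depth also occurs (Theorem 5).

To our knowledge, this iteration has not been considered before. The chain $\Psi$ does not appear in the published version of the original paper (Hobert and Robert, 2004). It was taken up by Hobert and Schweinsberg (2002) and by Hobert, Marchev and Schweinsberg (2004), who studied its recurrence when the mean is infinite. Work on exact sampling from (1) has relied instead on Bernoulli factories and known numerical bounds (Asmussen, Glynn and Thorisson, 1992; Flegal and Herbei, 2012; Lee, Doucet and Łatuszyński, 2014). The closest earlier iteration is that of the stationary-excess map $\tau\mapsto T^*$ (Harkness and Shantaram, 1969; Whitt, 1985). That map does not conserve the mean, and it can be iterated indefinitely only if all moments are finite.

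Section 2 defines the iteration and proves convergence. Section 3 gives the rate of convergence when the depth is finite, and Section 4 computes the depth. We comment on simulation in Section 5.

## 2 The Reduction as a Map

### 2.1 Minorization and the tail chain

Let $P$ be the transition kernel of $\Phi=\{X_n\}$, and assume that

$$P(x,\cdot)\ge\varepsilon Q(\cdot)\qquad\text{for all }x\in C,\tag{2}$$

where $\varepsilon>0$, $\pi(C)>0$ and $Q$ is a probability measure. In the split chain, a visit to $C$ at time $n$ is a regeneration with probability $\varepsilon$, in which case $X_{n+1}\sim Q$. The time $\tau$ between regenerations has finite mean. If $Q(C)>0$, then halving $\varepsilon$ guarantees that $\tau$ has support $\mathbb N$, so our standing assumption is mild.

Let $\mathcal D$ be the set of strictly positive mass functions on $\mathbb N$ with finite mean. For $f\in\mathcal D$ with mean $\mu$, put

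$$S_t=\sum_{s\ge t}f_s,\qquad p_t=\frac{S_t}{\mu},\qquad h_t=\frac{f_t}{S_t}\in(0,1).$$

The *tail chain* of $f$ has transition probabilities $K(i,j)=f_{i+j-1}/S_i$. It is irreducible, aperiodic and reversible with respect to $p$, since $p_iK(i,j)=f_{i+j-1}/\mu$. Note that $K(1,\cdot)=f$ and $K(i,1)=h_i$. We write $f'$ for the law of its return time to the state 1, and we mark with a prime every object that is built from $f'$.

Let $f^{(1)}$ be the law of $\tau$ and let $f^{(n+1)}=(f^{(n)})'$. Then $\Psi_n$ is the tail chain of $f^{(n)}$. Its kernel is $K_n$, and $T_n$ denotes a random variable with its stationary law $p^{(n)}$. Thus $T_1=T^*$.

Applying (1) to $\Psi_n$, with $C=\{1\}$ and $\varepsilon=1$, gives

$$\pi=p^{(1)}N^{(0)},\qquad p^{(n)}=p^{(n+1)}N^{(n)}\quad(n\ge1).\tag{3}$$

Here $N^{(0)}(t,\cdot)=N_t$. For $n\geq1$, $N^{(n)}(t,\cdot)$ is the law of $\Psi_n$ at time $t$, given a start at 1 and no return before time $t$.

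### 2.2 One step of the iteration

Let $\nu_i=S_i/(\mu-1)$ for $i\ge2$, so that $\nu$ is $p$ conditioned on $\{2,3,\dots\}$. Inner products and norms refer to $L^2(\nu)$. Let $R$ be the restriction of $K$ to $\{2,3,\dots\}$. It is a self-adjoint contraction with positive entries, and $R1=1-h$. Set

$$\theta=\nu(h)=\frac{1-f_1}{\mu-1}\in(0,1),\qquad \bar\theta=1-\theta .$$

Start the tail chain at $Y\sim\nu$, and let $A-1$ be the time it takes to hit 1. Then

$$\Pr(Y=i,\,A=t)=\nu_i\,(R^{t-2}h)(i),\qquad i,t\ge2 .$$

**Lemma 1.** *For $f\in\mathcal D$ the following hold.*

(i) *$f'\in\mathcal D$, $f'_1=f_1$ and $\mu'=\mu$. Hence $\theta'=\theta$.*

(ii) *For $t\ge2$, $\ \nu'_t=\langle 1,R^{t-2}h\rangle$ and $f'_t=(\mu-1)\langle h,R^{t-2}h\rangle$.*

(iii) *$A\sim\nu'$, $\ \Pr(A=2\mid Y)=h(Y)$ and $\mathrm E[h(Y)\mid A]=h'(A)$.*

(iv) *$R'=V^*RV$, where $V:L^2(\nu')\to L^2(\nu)$ is given by $V\varphi(Y)=\mathrm E[\varphi(A)\mid Y]$. In particular, $\|R'\|\le\|R\|$.*

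*Proof.* Every entry of $K$ is positive, $f'_1=K(1,1)=f_1$, and $\mu'=1/p_1=\mu$ by Kac's Theorem. This proves (i).

For $i\geq2$ we have $K(1,i)=(\mu-1)\nu_ih_i$. Conditioning on the first step gives
$$S'_t=(\mu-1)\langle h,R^{t-2}1\rangle,\qquad f'_t=(\mu-1)\langle h,R^{t-2}h\rangle,$$
which is (ii). These formulas say that $\Pr(A=t)=\nu'_t$ and $\mathrm E[h(Y);A=t]=\nu'_th'_t$, and (iii) follows.

Finally, $V$ is a contraction that sends the indicator $1_t$ to $R^{t-2}h$. Hence
$$\langle V1_s,RV1_t\rangle=\langle h,R^{s+t-3}h\rangle=\frac{f'_{s+t-1}}{\mu-1}=\nu'_sR'(s,t).\qquad\square$$

Part (iii) drives the convergence: each reduction replaces the hazard rate by one of its conditional expectations.

### 2.3 Convergence

Let $f^\infty$ be the law whose hazard rate is $f_1$ at $t=1$ and $\theta$ thereafter; that is,

$$f^\infty_1=f_1,\qquad f^\infty_t=(1-f_1)\,\theta\,\bar\theta^{\,t-2}\quad(t\ge2).$$

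It has mean $\mu$. Its tail chain has $K_\infty(1,\cdot)=f^\infty$ and $K_\infty(i,\cdot)=\mathcal Geo(\theta)$ for all $i\ge2$. These two rows have overlap $1-|\kappa|$, where

$$\kappa=f_1-\theta=\frac{\mu f_1-1}{\mu-1}\in(-1,1)$$

is the lag-one autocorrelation of the regeneration indicators of $\Phi$.

We measure progress by

$$\Delta_n=\sum_{t=1}^\infty|p^{(n)}_t-p^\infty_t|,\qquad v_n=\mathrm{Var}_{\nu^{(n)}}(h^{(n)}),\qquad u_n=\frac{v_n}{\theta\bar\theta}.$$

Note that $\mu\Delta_n$ is the $L_1$-Wasserstein distance between $f^{(n)}$ and $f^\infty$. Let $H$ denote Shannon entropy.

**Theorem 1.** *For every $f^{(1)}\in\mathcal D$ we have $\Delta_n\to0$ and $u_{n+1}\ge u_n^2$. Unless $f^{(1)}=f^\infty$, the entropies $H(f^{(n)})$ increase strictly to $H(f^\infty)$. This limit is the largest entropy in $\mathcal D$ compatible with the given $f_1$ and $\mu$.*

*Proof.* We drop the index $n$ and use primes for $n+1$. By Lemma 1(iii),

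$$v-v'=\mathrm E\{h(Y)-h'(A)\}^2\ \ge\ \mathrm E\big[\{h(Y)-h'_2\}^2;A=2\big]=\nu\big(h\,(h-h'_2)^2\big).$$

For $\delta>0$ it follows that

$$v\le\nu\big((h-h'_2)^2\big)\le\frac{v-v'}{\delta}+\nu(h<\delta).$$

The function $z\mapsto(2-z/\delta)^+$ is convex, so by Jensen's inequality $\nu\big((2-h/\delta)^+\big)$ does not increase with $n$. Hence $\nu(h<\delta)\le2\nu^{(1)}(h^{(1)}<2\delta)$ for all $n$. Since $v_n$ is nonincreasing, $v-v'\to0$. Letting $n\to\infty$ and then $\delta\to0$, and recalling that $h^{(1)}>0$, we obtain $v_n\to0$.

Put $e_t=\nu_t-\nu^\infty_t$. Because $\nu_2=\theta$ and $\nu_{t+1}=(1-h_t)\nu_t$,

$$e_2=0,\qquad e_{t+1}=\bar\theta e_t-(h_t-\theta)\nu_t.\tag{4}$$

Therefore $\Delta_n=(1-1/\mu)\sum_t|e_t|\le\sqrt{v_n}/\theta\to0$.

Next, the indicator of $\{A=2\}$ has variance $\theta\bar\theta$. Its covariance with $h'(A)$ equals its covariance with $h(Y)$, which is $\nu(h^2)-\theta^2=v$. The Cauchy–Schwarz inequality gives $v'\ge v^2/(\theta\bar\theta)$; that is, $u'\ge u^2$.

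Let $\eta$ be the binary entropy function. From $f_t=h_t\prod_{s<t}(1-h_s)$ we get

$$H(f)=\sum_tS_t\,\eta(h_t)=\eta(f_1)+(\mu-1)\,\nu(\eta(h)).$$

By Jensen's inequality, $H(f)\le H(f')\le H(f^\infty)$, and $v_n\to0$ gives $H(f^{(n)})\to H(f^\infty)$. The equality $H(f)=H(f')$ forces $h(Y)=h'(A)$ almost surely. Every value of $Y$ is possible when $A=2$, so then $u=0$. But $u'\ge u^2$ shows that $u_n>0$ for all $n$ unless $f^{(1)}=f^\infty$. $\square$

The support condition cannot simply be omitted. Twice a geometric variable is also a fixed point of $f\mapsto f'$.

Theorem 1 allows the weights to be removed from (1) altogether. We write $\|\cdot\|_{TV}$ for total variation distance.

**Corollary 1.** *If $\tau$ has support $\mathbb N$, then for every $t\in\mathbb N$,*

$$\big\|N^{(n)}N^{(n-1)}\cdots N^{(0)}(t,\cdot)-\pi\big\|_{TV}\to0\qquad\text{as }n\to\infty.$$

*Proof.* By Theorem 1, $K_n\to K_\infty$ entrywise. By Scheffé's lemma, the law of any initial segment of $\Psi_n$ started at 1 converges in total variation. Since the rows $K_\infty(i,\cdot)$, $i\ge2$, coincide, it follows that $N^{(n)}(t,\cdot)\to K_\infty(t,\cdot)$ in total variation for each $t$.

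Fix $k$. By (3), the distance in question is at most
$$\big\|N^{(n)}\cdots N^{(n-k+1)}(t,\cdot)-p^{(n-k+1)}\big\|_{TV}.$$
This converges to $\|K_\infty^k(t,\cdot)-p^\infty\|_{TV}\le|\kappa|^k$. Now let $k\to\infty$. $\square$

### 2.4 A simple example

Take the two-state chain in Subsection 2.3 of Hobert and Robert (2000), with their parameter $p$ equal to $1/3$. The hazard rate of $\tau$ is $1/3$ at odd times and $1/2$ at even times. Thus $\mu=5/2$, $\theta=4/9$, $\kappa=-1/9$ and $u_1=1/40$.

On functions that depend only on parity (even, odd), $R$ acts as the matrix
$$\begin{pmatrix}1/4&1/4\\1/2&1/6\end{pmatrix}.$$
Lemma 1(ii) then gives $h'_2=11/24$ and $1-h'_{t+1}=5/12+1/\{12(1-h'_t)\}$ for $t\geq 2$. Hence $u_2\approx6.5\times10^{-4}$, while $u_1^2=6.25\times10^{-4}$. The inequality $u_{n+1}\ge u_n^2$ is already nearly an equality here, and the next section explains why.

## 3 The Uniformly Ergodic Regime

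### 3.1 From geometric to uniform ergodicity

We use two standard facts (Meyn and Tweedie, 1993, Theorems 15.0.1 and 16.0.2). An irreducible, aperiodic, positive recurrent chain on $\mathbb N$ is geometrically ergodic if and only if its return time to 1 has a geometrically bounded tail. It is uniformly ergodic if and only if some power of its kernel satisfies (2) with $C=\mathbb N$.

We also need the following observation:

$$\text{if } h_t\to0,\text{ then the tail chain is not uniformly ergodic.}\tag{5}$$

Indeed, $K(i,j)\le h_{i+j-1}$, so induction on $m$ shows that $K^m(i,1)\to0$ as $i\to\infty$, for each $m$.

**Lemma 2.** *For $f\in\mathcal D$ the following are equivalent:*

(a) *$\|R\|<1$;*

(b) *$K$ is geometrically ergodic;*

(c) *$K'$ is uniformly ergodic.*

*Moreover,*
$$S'_{t+3}\le\|R\|^2S'_t\qquad(t\ge2).\tag{6}$$

*Proof.* Condition (b) says that $f'$ has a geometrically bounded tail, so (a) implies (b) by Lemma 1(ii). Conversely, under (b) there is an $r<1$ such that $\|R^jh\|^2=f'_{2j+2}/(\mu-1)=O(r^{2j})$. Each indicator $1_i$ is at most a multiple of $h$, so $\|R^j1_i\|=O(r^j)$. Thus $1_i$ lies in the spectral subspace of $R$ for $[-r,r]$. The indicators span a dense subspace, and (a) follows.

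Let $\sigma$ be the spectral measure of $R$ for the function 1. Then
$$\nu'_{2j+2}=\int\lambda^{2j}(1-\lambda)\,\sigma(d\lambda).$$
Hence $\nu'_{2j+4}/\nu'_{2j+2}$ is nondecreasing in $j$ and at most $\|R\|^2$. Since $S'$ is decreasing, this proves (6).

Under (a), inequality (6) gives $K'(i,\{1,2,3\})\ge1-\|R\|^2$ for $i\ge2$. Therefore $\inf_i(K')^2(i,1)>0$, and (c) holds. If (b) fails, the ratios $\nu'_{2j+4}/\nu'_{2j+2}$ must increase to 1. Then $h'_t\to0$, and (c) fails by (5). $\square$

Consequently, the depth is finite if and only if some $\Psi_k$ is geometrically ergodic, and then all later chains are uniformly ergodic.

### 3.2 The rate of convergence

Let $\varepsilon_n=\sum_j\inf_iK_n(i,j)$. This is the largest constant for which $\Psi_n$ satisfies the one-step condition (2) with $C=\mathbb N$.

**Theorem 2.** *Suppose that $f^{(1)}\in\mathcal D$ has finite depth. Then $\varepsilon_n\to1-|\kappa|$. If $f^{(1)}\ne f^\infty$, then $u_{n+1}/u_n^2\to1$ and there is a $c\in(0,1)$ such that*

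$$\Delta_n\sim b\,c^{2^n},\qquad\text{where}\quad b=\Big(1-\frac1\mu\Big)\sum_{j=0}^\infty\theta\,\bar\theta^{\,j}\,|j\theta-\bar\theta| .$$

*Proof.* We may assume that $f^{(1)}\neq f^\infty$. By Lemmas 1(iv) and 2, there is a $\rho<1$ such that $\|R\|\le\rho$ for all large $n$. Let $\Pi$ be the projection onto the constants, and put $\zeta=\|R-\bar\theta\Pi\|$.

*Step 1: $\zeta\to0$.* The squared Hilbert–Schmidt norm of $V$ is

$$\|V\|_{HS}^2=\sum_{t\ge2}\frac{\|R^{t-2}h\|^2}{\nu'_t}=\sum_{t\ge2}\frac{f'_{2t-2}}{S'_t}.$$

By (6), the $t$th term is at most $\rho^{2\lfloor(t-2)/3\rfloor}$. By Theorem 1, it converges to $\theta\bar\theta^{\,t-2}$. Hence $\|V\|^2_{HS}\to1$.

Let $V_0\varphi=\nu'(\varphi)1$. Because $V$ preserves both constants and means, $\|V-V_0\|_{HS}^2=\|V\|_{HS}^2-1\to0$. Also $V_0^*RV_0=\bar\theta\Pi'$. Lemma 1(iv) now gives $\zeta'\le2\|V-V_0\|\to0$.

*Step 2: the new hazard rate.* Put $g=h-\theta$ and $R_0=(I-\Pi)R(I-\Pi)$. Then $R1=\bar\theta-g$, so $\|g\|=\sqrt v\le\zeta$, and also $\|R_0\|\le\zeta$.

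Write $R^{t-2}h=\nu'_t(1+y_t)$, where $y_t$ has mean zero. Then $h'_t=\theta+\langle g,y_t\rangle$, and

$$y_2=\frac g\theta,\qquad y_{t+1}=\frac{R_0y_t-g}{\bar\theta-\langle g,y_t\rangle}.$$

Let $M=\max(1/\theta,4/\bar\theta)$, and take $n$ so large that $M\zeta\le1$ and $M\zeta^2\le\bar\theta/2$. Induction gives $\|y_t\|\le M\|g\|$ for all $t$. Substituting this bound into the recursion gives $\|y_t+g/\bar\theta\|=O(\zeta\|g\|)$, uniformly in $t\ge3$. Since $\|g\|^2=\theta\bar\theta u$, we conclude that

$$h'_2-\theta=\bar\theta u,\qquad h'_t-\theta=-\theta u\,\{1+O(\zeta)\}\quad\text{uniformly in }t\ge3.\tag{7}$$

*Step 3: the minorization constant.* By (7), $\sup_{t\ge2}|h^{(n)}_t-\theta|\to0$. So, for each $j$, $K_n(i,j)\to\theta\bar\theta^{\,j-1}$ uniformly in $i\ge2$. Fatou's lemma gives $\liminf\varepsilon_n\ge1-|\kappa|$. Comparing the rows $i=1$ and $i=2$ gives $\limsup\varepsilon_n\le1-|\kappa|$.

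*Step 4: the rate.* Since $\nu'_2=\theta$, (7) yields $v'=\theta\bar\theta^2u^2+\bar\theta\theta^2u^2\{1+O(\zeta)\}$. Thus $r_n:=\log(u_{n+1}/u_n^2)\to0$.

The sequence $2^{-n}\log u_n$ therefore converges, to $2\log c$ say, and

$$2^{n+1}\log c-\log u_n=\sum_{j\ge n}2^{n-j-1}r_j\to0.$$

Hence $u_n\sim c^{2^{n+1}}$, and $c<1$ because $u_n\to0$.

By (7) and Theorem 1, the sequence $(h'_t-\theta)\nu'_t/u$ converges in $\ell^1$ to $z_t\nu^\infty_t$, where $z_2=\bar\theta$ and $z_t=-\theta$ for $t\ge3$. The solution of (4) is a bounded linear function of its forcing term in $\ell^1$. So $e'/u$ converges in $\ell^1$ to the sequence $d$ with $d_2=0$ and $d_{t+1}=\bar\theta d_t-z_t\nu_t^\infty$, namely
$$d_{j+3}=\theta\bar\theta^{\,j}(j\theta-\bar\theta),\qquad j\ge0.$$
Thus $\Delta_{n+1}\sim b\,u_n\sim b\,c^{2^{n+1}}$. $\square$

Note that $|\kappa|\le\max(f_1,\theta)$. So when regenerations of $\Phi$ are rare, in the sense that both $f_1$ and $1/\mu$ are small, the limiting minorization constant is close to one.

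## 4 Computing the Depth

Extend functions in $L^2(\nu)$ by $\varphi_1=0$, and put $w_{ij}=f_{i+j-1}/(\mu-1)$. The Dirichlet form of $R$ is

$$\mathcal E(\varphi)=\langle\varphi,(I-R)\varphi\rangle=\tfrac12\sum_{i,j\ge1}w_{ij}(\varphi_i-\varphi_j)^2 .$$

As $R$ has positive entries, $1-\|R\|=\inf_\varphi\mathcal E(\varphi)/\|\varphi\|^2$.

### 4.1 Reversible chains

If $\inf_th_t>0$, the depth is 1. The next result requires no knowledge of the hazard rate and no symmetry of the minorization condition.

**Theorem 3.** *Suppose that $\Phi$ is reversible and geometrically ergodic, that (2) holds, and that $\tau$ has support $\mathbb N$. Then $\Psi_1$ is geometrically ergodic, and so the depth is at most 2.*

*Proof.* We use two known results. First, under the hypotheses, $\|P^m-\Pi\|_{L^2(\pi)}\to0$, where $\Pi\varphi=\pi(\varphi)$ (Roberts and Rosenthal, 1997, Theorem 2.1). Second, Cheeger's inequality for killed chains states that
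$$1-\|R\|\ge\tfrac12\Big\{\inf_B\frac{\mathcal E(1_B)}{\nu(B)}\Big\}^2,$$
where $B$ ranges over the nonempty subsets of $\{2,3,\dots\}$ (Lawler and Sokal, 1988, Section 3).

Run the split chain in stationarity for all integer times. Let $-J^-$ be the last regeneration time before 0, and let $J^+-1$ be the first at or after 0. Then $\Pr(J^-=i,J^+=j)=f_{i+j-1}/\mu$. So $(J^-,J^+)$ is distributed as two consecutive states of the stationary chain $\Psi_1$.

Suppose that $\|R\|=1$. By Cheeger's inequality, there is a sequence of sets $B\subseteq\{2,3,\dots\}$ along which
$$\Pr(J^+\notin B\mid F)\to0,\qquad\text{where }F=\{J^-\in B\}.$$
All limits below are taken along this sequence.

In particular, $\Pr(J^+=1\mid F)\to0$. Since every $h_i$ is positive, $\Pr(J^-\le M\mid F)\to0$ for each $M$. This implies that $\Pr(F)\to0$. Also, by the symmetry of $(J^-,J^+)$,

$$\Pr(J^+\le M\mid F)\le\Pr(J^+\notin B\mid F)+\Pr(J^-\le M\mid F)\to0 .$$

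Fix $m$. Writing $\Pr_y$ for a start at $X_0=y$, define

$$G=\Big\{y:\ \Pr\nolimits_y(m+J^+\in B)\ge\tfrac12\ \text{ and }\ \Pr\nolimits_y(X_1,\dots,X_m\notin C)\ge\tfrac12\Big\}.$$

Given $X_m\in G$, reversibility shows that $X_0,\dots,X_{m-1}$ all avoid $C$ with probability at least $1/2$. Independently of this, the first regeneration at or after time $m$ falls in $B-1$ with probability at least $1/2$. Together these two events imply that $J^+\in B$. Hence
$$\pi(G)\le4\Pr(J^+\in B)=4\Pr(F).$$

On the other hand, condition on $X_m\notin G$ and on everything before time $m$. The event $\{J^+\notin B\}\cup\{J^+\le2m+1\}$ then has probability at least $\varepsilon/2$, whichever of the two conditions defining $G$ fails. The probability of this event given $F$ tends to zero, so $\Pr(X_m\in G\mid F)\to1$.

Finally, $F$ is determined before time 0, so

$$\Pr(F,\,X_m\in G)\le\Pr(F)\,\pi(G)+\|P^m-\Pi\|\sqrt{\Pr(F)\,\pi(G)} .$$

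Dividing by $\Pr(F)$ and passing to the limit gives $1\le2\|P^m-\Pi\|$ for every $m$. This is a contradiction. Thus $\|R\|<1$, and Lemma 2 completes the proof. $\square$

EXAMPLE 4.1. In the block Gibbs sampler of Hobert and Robert (2000, Section 4), the transition law and the small set depend on the current state only through the block $\boldsymbol\xi$. So $\tau$ is also a regeneration time for the marginal $\boldsymbol\xi$-chain, which is reversible. Theorems 2 and 3 therefore apply whenever the sampler is geometrically ergodic and $\tau$ has support $\mathbb N$. Their Tables 2 and 3 give the estimates $f_1\approx0.2586$ and $1/\mu\approx0.2541$, which correspond to a limiting minorization constant of about $0.994$.

### 4.2 Heavy tails

Define iterated logarithms on $[1,\infty)$ by $\ell_0(t)=t$ and $\ell_k(t)=1+\log\ell_{k-1}(t)$. We write $a\lesssim b$ when $a$ is at most a constant multiple of $b$, and $a\asymp b$ when also $b\lesssim a$. For $k\ge0$ and $\beta>1$, let $\mathcal D_{k,\beta}$ consist of those $f\in\mathcal D$ for which

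$$t\,f_t\asymp\frac1{\ell_0(t)\cdots\ell_{k-1}(t)\,\ell_k(t)^\beta},$$

with an empty product equal to one. The right side is the term of a Bertrand series, and $\beta>1$ is exactly the condition for a finite mean.

Call $B_k=\{2^k,\dots,2^{k+1}-1\}$ *level* $k$. Suppose that $f_t\asymp4^{-k}q_k$ on $B_k$ for $k\ge1$, where $q_k$ is nonincreasing and $q_{k+1}\asymp q_k$. Then, for $i\in B_k$, $j\in B_l$, $0\le k\le l$ and $l\ge1$,

$$\nu_j\asymp2^{-l}q_l,\qquad h_j\asymp2^{-l},\qquad w_{ij}\asymp4^{-l}q_l .$$

Let $m_k$ be the root mean square of $\varphi$ over $B_k$, so that $m_0=0$ and $\|\varphi\|^2\asymp\sum_k q_km_k^2$. By the triangle inequality, $(m_k-m_{k-1})^2$ is at most the average of $(\varphi_i-\varphi_j)^2$ over $B_{k-1}\times B_k$. Setting $a_k=\sqrt{q_k}\,|m_k-m_{k-1}|$, we therefore have

$$\sum_{k\ge1}a_k^2\lesssim\mathcal E(\varphi),\qquad \sqrt{q_k}\,m_k\le\sum_{j=1}^k\sqrt{q_k/q_j}\;a_j.\tag{8}$$

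Since $q_k\le q_j$ for $j\le k$, it follows that for every real $J>0$,

$$\|\varphi\,1_{\{\text{level}\le J\}}\|^2\lesssim J^2\,\mathcal E(\varphi).\tag{9}$$

The next result says, roughly, that one reduction replaces $T^*$ by $(\log T^*)^2$. Its conclusion has the form familiar for Bessel-like random walks, for which Alexander (2011) gives exact asymptotics in the nearest-neighbour case. Here we need an estimate whose hypothesis, like its conclusion, holds only up to constants, so that it can be iterated. The upper bound uses the argument of Nash (1958), in the form given to it by Liggett (1991).

**Proposition 1.** *Let $q:[1,\infty)\to(0,\infty)$ be nonincreasing, with $q(x)\lesssim q(2x)$. If $f\in\mathcal D$ and $f_t\asymp t^{-2}q(\ell_1(t))$, then*

$$f'_t\asymp t^{-3/2}\,q(\sqrt t).$$

*Proof.* The preceding estimates hold with $q_k=q(k)$. There is also an $r>0$ such that $q_k\lesssim(L/k)^rq_L$ whenever $k\le L$.

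*Step 1: preliminaries.* Keeping only pairs within a level, and using $\sum_{i,j\in B}(\varphi_i+\varphi_j)^2\ge2|B|\sum_{i\in B}\varphi_i^2$, we get

$$\langle\varphi,(I+R)\varphi\rangle\ge\tfrac12\sum_{k\ge1}\sum_{i,j\in B_k}w_{ij}(\varphi_i+\varphi_j)^2\gtrsim\|\varphi\|^2 .$$

So the spectrum of $R$ lies in $[-1+\gamma,1]$ for some $\gamma\in(0,1)$. The spectral theorem then gives $I-R^2\ge\gamma(I-R)$ and, for $m\ge1$,

$$\|R^m(I-R)\|\lesssim\frac1m,\qquad \mathcal E(R^m\varphi)\lesssim\frac{\|\varphi\|^2}m,\qquad\|R^m(I-R)\varphi\|^2\lesssim\frac{\mathcal E(\varphi)}m.\tag{10}$$

For $L\in\mathbb N$, let $\chi_L$ equal 0 on levels up to $L$, equal 1 on levels from $2L$ onward, and be linear in the level in between. Put $\psi_L=1-\chi_L$. The total weight between levels $k<l$ is of order $2^{k-l}q_l$, so

$$\mathcal E(\chi_L)\lesssim\sum_{k<2L}\ \sum_{l>k}2^{k-l}\,q_L\,\frac{(l-k)^2}{L^2}\lesssim\frac{q_L}L.\tag{11}$$

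*Step 2: $\|R^{L^2}\psi_L\|^2\lesssim Lq_L$.* Let $0\le m\le L^2$ and $\varphi_m=R^m\psi_L$, which takes values in $[0,1]$. Write $\chi=\chi_{2L}$. Since $\psi_L\le1-\chi$ and $I-R^m\le m(I-R)$,

$$\|\varphi_m1_{\{\text{level}\ge4L\}}\|^2\le\langle\chi,R^m(1-\chi)\rangle\le\langle\chi,1-\chi\rangle+m\,\mathcal E(\chi)\lesssim Lq_L .$$

For real $J\in(0,L]$, the levels between $J$ and $4L$ have total mass $\lesssim(L/J)^rLq_L$. Put $y_m=\|\varphi_m\|^2/(Lq_L)$. Combining these bounds with (9), we find a constant $c_1$, independent of $m$, $J$ and $L$, such that

$$y_m\le c_1J^2\,\frac{\mathcal E(\varphi_m)}{Lq_L}+c_1\Big(\frac LJ\Big)^r .$$

If $y_m\ge2c_1$, choose $J$ to make the last term equal to $y_m/2$. Then

$$y_m-y_{m+1}\ge\frac{\gamma\,\mathcal E(\varphi_m)}{Lq_L}\gtrsim\frac{y_m^{1+2/r}}{L^2},$$

and by convexity $y_{m+1}^{-2/r}-y_m^{-2/r}\gtrsim L^{-2}$. The sequence $y_m$ is nonincreasing. So either it has fallen below $2c_1$ by time $L^2$, or $y_{L^2}^{-2/r}\gtrsim1$. In both cases $y_{L^2}\lesssim1$.

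*Step 3: upper bound.* Write $h=(I-R)\psi_L+(I-R)\chi_L$. For $m\ge2L^2$, Step 2, (10) and (11) give

$$\|R^mh\|^2\lesssim L^{-4}\,Lq_L+L^{-2}\,q_L/L .$$

Taking $L=\lfloor\sqrt{m/2}\rfloor$ yields

$$\|R^mh\|^2\lesssim m^{-3/2}q(\sqrt m).\tag{12}$$

*Step 4: lower bound.* Let $\omega$ be the indicator of the levels in $[2L,4L)$, and let $U=\|\omega\|^2\asymp Lq_L$. The chain hits 1 eventually, so $\sum_{m\ge0}\langle\omega,R^mh\rangle=U$, a sum of nonnegative terms. We show that the early and the late terms contribute little.

Because $\chi_L=1$ on the support of $\omega$, and $(1-\lambda^N)^2\le2N(1-\lambda)$ for $|\lambda|\le1$,

$$\sum_{m<N}\langle\omega,R^mh\rangle=\langle\omega,1-R^N1\rangle\le\langle\omega,(I-R^N)\chi_L\rangle\le\sqrt{2NU\mathcal E(\chi_L)}\lesssim\frac{U\sqrt N}L .$$

This is at most $U/4$ if $N=\lceil\delta L^2\rceil$, where $\delta$ is a small constant and $L$ is large.

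Next, by (9) and (10),

$$\|R^m\omega\|^2=\langle\omega,R^{2m}\omega\rangle\lesssim\sqrt U\,L\,\mathcal E(R^{2m}\omega)^{1/2}\lesssim\sqrt U\,L\,m^{-1/2}\|R^m\omega\| .$$

Thus $\|R^m\omega\|\lesssim L\sqrt{U/m}$. Now use $\langle\omega,R^mh\rangle\le\|R^{\lceil m/2\rceil}\omega\|\,\|R^{\lfloor m/2\rfloor}h\|$ together with (12). For integers $M\ge2$,

$$\sum_{m\ge M^2L^2}\langle\omega,R^mh\rangle\lesssim L\sqrt{Uq_L}\sum_{m\ge M^2L^2}m^{-5/4}\lesssim\frac U{\sqrt M}.$$

This is at most $U/4$ if $M$ is a large constant.

The terms with $N\le m<M^2L^2$ therefore sum to at least $U/2$. Each is at most $\sqrt U\,\|R^Nh\|$, so $\|R^Nh\|^2\gtrsim q_L/L^3$. Since $\|R^mh\|$ is nonincreasing, choosing $L=\lceil\sqrt{m/\delta}\rceil$ gives the reverse of (12) for all large $m$.

*Step 5: odd times.* As $f'_{2m+2}=(\mu-1)\|R^mh\|^2$, the claim holds for even $t$. In general, $f'_t=(\mu-1)\int\lambda^{t-2}\sigma_h(d\lambda)$, where $\sigma_h$ is the spectral measure of $h$. The negative $\lambda$'s contribute $O((1-\gamma)^t)$, which is negligible because $q$ decays at most polynomially. The contribution of the remaining $\lambda$'s is monotone in $t$. So the estimate extends to all large $t$, and then to all $t$ because $f'>0$. $\square$

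**Theorem 4.** *Let $k\ge0$ and $\beta>1$. If the law of $\tau$ belongs to $\mathcal D_{k,\beta}$, then the depth is exactly $k+2$.*

*Proof.* First let $f\in\mathcal D_{0,\beta}$. Then (8) holds with $q_l=2^{-(\beta-1)l}$. The weights $\sqrt{q_l/q_j}$ decay geometrically in $l-j$, so Young's convolution inequality gives $\|\varphi\|^2\lesssim\mathcal E(\varphi)$. Hence $\|R\|<1$, and $K'$ is uniformly ergodic by Lemma 2.

For $k\ge1$, apply Proposition 1 with $q=1/(\ell_0\cdots\ell_{k-2}\,\ell_{k-1}^\beta)$. It shows that $f\mapsto f'$ sends

$$\mathcal D_{k,\beta}\ \text{ into }\ \mathcal D_{k-1,\beta}\quad(k\ge2),\qquad\qquad\mathcal D_{1,\beta}\ \text{ into }\ \mathcal D_{0,(1+\beta)/2}.$$

So in every case $f^{(k+1)}$ has a power tail, and $\Psi_{k+2}$ is uniformly ergodic. The hazard rates of $f^{(1)},\dots,f^{(k+1)}$ are all of order $1/t$. By (5), no earlier chain is uniformly ergodic. $\square$

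### 4.3 Limits of the reduction

No law, however irregular, can gain much more than one logarithm per step.

**Theorem 5.** (i) *If $f^{(1)}\in\mathcal D$ has depth at most $k+2$, where $k\geq0$, then $\mathrm E\,\ell_k(T^*)^s<\infty$ for some $s>0$.*

(ii) *For any sequence $b_n\to0$, there is an $f^{(1)}\in\mathcal D$ with $\Delta_n\ge b_n$ for all large $n$. In particular, the depth can be infinite.*

*Proof.* Let $Y_0,Y_1,\dots$ be a stationary version of $\Psi_n$. Given $Y_0+Y_1-1=L$, the variable $Y_1$ is uniform on $\{1,\dots,L\}$. Hence $\Pr(Y_1<Y_0/y)\le1/y$ for $y\geq1$. By Lemma 1(iii), $T_{n+1}-1$ is distributed as $\min\{j\ge0:Y_j=1\}$.

Let $m\in\mathbb N$. If $Y_0>e^{m^2}$ and none of the first $m$ steps divides the state by more than $e^m$, then the chain has not hit 1 by time $m$. Therefore

$$\Pr(T_n>e^{m^2})\le\Pr(T_{n+1}>m)+me^{-m}.\tag{13}$$

(i) By Lemma 2, the chain $\Psi_{k+1}$ has $\rho=\|R\|<1$. For this chain and any $x\in\mathbb N$, the inequality $(1-\rho)\|\varphi\|^2\le\mathcal E(\varphi)$ with $\varphi=1_{\{i>x\}}$ reads

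$$(1-\rho)\Pr(T_{k+1}>x)\le\Pr(Y_0>x,\,Y_1\le x)=\Pr(x<T_{k+1}\le2x).$$

Thus $\Pr(T_{k+1}>2x)\le\rho\Pr(T_{k+1}>x)$, and some positive power of $T_{k+1}$ is integrable.

Now suppose that $\Pr(T_{n+1}>m)\lesssim\ell_j(m)^{-s}$ for some $s>0$. Then (13) gives $\Pr(\ell_1(T_n)>z)\lesssim\ell_j(z)^{-s/2}$, which is to say $\Pr(T_n>m)\lesssim\ell_{j+1}(m)^{-s/2}$. After $k$ such steps we find that some positive power of $\ell_k(T_1)$ is integrable.

(ii) Let $z_n$ be the result of applying the map $m\mapsto\lceil e^{m^2}\rceil$ to $n$ a total of $n-1$ times. Iterating (13) gives

$$\Pr(T_1>z_n)\le\Pr(T_n>n)+\sum_{m\ge n}me^{-m}\le\Delta_n+\bar\theta^{\,n-1}+\sum_{m\ge n}me^{-m}.$$

The last two terms are $o(1/n)$. So it suffices to arrange that $\Pr(T_1>z_n)\ge|b_n|+1/n$ for all large $n$.

Take an integer-valued $W\ge2$ with $\Pr(W>z_n)\ge4(|b_n|+1/n)$ for all large $n$. Given $W$, let $T_1\sim\mathcal Geo(1/W)$. Then $\Pr(T_1>W\mid W)\ge1/4$, so $T_1$ has the required tail. Its mass function $p$ is strictly decreasing, and therefore comes from $f_t=(p_t-p_{t+1})/p_1\in\mathcal D$. When $b_n=1/n$, Theorem 2 shows that the depth is infinite. $\square$

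Every $f\in\mathcal D$ is the regeneration time law of some $\Phi$; for example, the chain that counts down to 1 and then jumps according to $f$. So all of these behaviours occur.

## 5 Remarks on Simulation

Every $\Psi_n$, and every kernel in Corollary 1, can be simulated by rejection from almost surely finitely many transitions of $\Phi$. Nothing has to be estimated. The cost, however, is severe. A step of the tail chain from $i$ uses $1/S_i$ draws from $f$ on average. When the chain starts at 1, its second step therefore has expected cost $\sum_if_i/S_i=\infty$.

Uniform ergodicity is the condition under which coupling from the past is possible in principle (Foss and Tweedie, 1998). Theorems 3 and 4 thus identify large classes of problems that are reduced, in a known number of steps, to ones that admit it. To turn this into an exact sampler, for instance by the method of Lee, Doucet and Łatuszyński (2014), one still needs a numerical lower bound on a minorization constant. This is consistent with the theorem of Asmussen, Glynn and Thorisson (1992) that no exact sampler works for all positive recurrent chains without prior information.
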